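\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{fact}{Fact}[section]

\newcommand{\ket}[1]{\left|#1\right\rangle}
\newcommand{\E}{\mathop{\mathbb{E}}\nolimits}
\newcommand{\A}{\mathcal{A}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\tr}{\mathrm{tr}\,}

\title{Dense Quantum Coding with Side Information:\\ an Optimal Exponential Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study random access encodings in which the decoder of each bit is told a
prescribed subset of the other bits, as in index coding. If the decoder is told
nothing, or only the later bits, qubits are known to give at most an additive
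logarithmic saving. We show that other choices of the subsets give an exponential
saving. For every $n\ge3$ we describe a choice, for strings of length doubly
exponential in~$n$, under which $n$ qubits allow every bit to be recovered with
certainty, while any classical encoding with constant success probability
above~$1/2$ needs $\Omega(2^{n/2})$ bits. The lower bound covers nonlinear
encodings with shared randomness. A known simulation shows that no larger gap is
possible against bounded-error classical encodings.
\end{abstract}

\section{Introduction}

A random access encoding stores $m$ bits in a small system from which any one bit,
chosen afterwards, can be read with probability~$p>1/2$. Ambainis, Nayak, Ta-Shma
and Vazirani~\cite{antv} asked whether such a system can be exponentially smaller
when it is quantum, and proved that it cannot. Nayak~\cite{nayak} sharpened their
bound to $(1-H(p))m$ qubits, where $H$ is the binary entropy function. The
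classical encodings of~\cite{antv} come within $O(\log m)$ bits of this.

For their lower bound on quantum automata, the authors of~\cite{antv} needed a
second notion. In a \emph{serial} encoding, the decoder of the $i$th bit is told
all the bits after the $i$th. This help turns out to be worth very little: the
same lower bound applies~\cite{nayak,achkn}, so qubits are again hardly better
than bits. Suffixes, however, are only one kind of help that the string itself can
provide. We may let each decoder see an arbitrary prescribed set of the other
bits.

\begin{definition}
A \emph{pattern} on a finite set $J$ assigns to each $i\in J$ a set
$K_i\subseteq J\setminus\{i\}$. The indices outside $K_i\cup\{i\}$ are
\emph{hidden from}~$i$. An $n$-qubit \emph{encoding} for the pattern maps a string
$x\in\{0,1\}^J$ and a random string $r$ to a unit vector
$f(x,r)\in\mathbb{C}^{2^n}$. It has \emph{success probability} $p$ if there are
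two-outcome measurements $\mathcal{O}_{i,z}$, for $i\in J$ and
$z\in\{0,1\}^{K_i}$, such that for all $x$ and $i$,
\[
\mathrm{Prob}\bigl(\,\mathcal{O}_{i,\,x_{K_i}}\text{ applied to }f(x,r)
\text{ returns }x_i\,\bigr)\;\ge\;p .
\]
A classical encoding is defined in the same way, with a string of bits in place of
the vector and randomized decoding functions in place of the measurements.
\end{definition}

Taking $K_i=\emptyset$ gives random access encodings, and taking
$K_i=\{i+1,\dots,m\}$ gives serial encodings. Classical encodings for general
patterns are the \emph{index codes} of Birk and Kol~\cite{bk} and of Bar-Yossef,
Birk, Jayram and Kol~\cite{bbjk}.

We ask how much shorter than the best classical encoding a quantum encoding can
be, over all patterns. We have not found this question in the published
literature. The answer is that the saving can be exponential.

\begin{theorem}\label{thm:main}
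For every $n\ge3$ there is an explicit pattern $G_n$, on at most $2^{n2^n}$ bits,
such that:
\begin{enumerate}
\item $G_n$ has an $n$-qubit encoding with success probability $1$, whose decoding
measurements leave the encoded state unchanged.
\item Every quantum encoding for $G_n$ with success probability $p>1/2$ has at
least $(1-H(p))n$ qubits.
\item Every classical encoding for $G_n$ with success probability $p>1/2$ has at
least $(2p-1)^3\,2^{n/2}/2000$ bits. This remains true if the encoder and the
decoders share randomness, and if $p$ is only the average success probability over
uniformly random $x$ and~$i$.
\end{enumerate}
\end{theorem}

By the first part, the same $n$ qubits can be handed from one decoder to the next
until all of them have read their bits. The gap in the theorem is the largest
possible, up to a constant factor. This follows from a protocol of Raz~\cite{raz}
(see also~\cite{gs}), and we include a proof.

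\begin{theorem}\label{thm:upper}
Let $p>1/2$ and $p'<1$ be constants. If a pattern has an $n$-qubit encoding with
success probability $p$, then it has a classical encoding with $O(2^{n/2})$ bits
and success probability~$p'$, without shared randomness.
\end{theorem}

Exponential gaps between quantum and classical one-way communication are known for
other tasks. The closest to ours are the hidden matching problem of Bar-Yossef,
Jayram and Kerenidis~\cite{bjk} and its Boolean version, studied by Gavinsky,
Kempe, Kerenidis, Raz and de~Wolf~\cite{gkkrw}. We use the measurement
of~\cite{bjk} and the Fourier estimate of~\cite{gkkrw}. Their lower bounds do not
apply directly here, because the receiver in the Boolean problem knows only
certain masked parities of the sender's input. Our decoders see almost all the
bits of the input, and a classical encoder is free to exploit this in any way.

The standard lower bounds for index codes do not suffice either. The bound
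of~\cite{bbjk} for randomized codes, in terms of the largest acyclic subgraph, is
essentially the bound for serial encodings. The linear program of Blasiak,
Kleinberg and Lubetzky~\cite{bkl}, in its basic form, rests on the submodularity
of entropy. Both arguments apply to quantum encodings too, so neither gives more
than $n$ for~$G_n$. Chromatic numbers give strong bounds for codes that never
err~\cite{ahlsw}, but we have to allow constant error.

Our main technical contribution is a lower bound method for randomized, nonlinear
index codes (Theorem~\ref{thm:sampling}). A decoder is indifferent to noise in the
bits hidden from it. We show that if the hidden sets are good samples of the whole
string, then a short encoding responds to this noise almost as it does to noise
spread over the whole string. Noise of the second kind makes a typical bit
unreadable.

\section{The quantum encoding}\label{sec:quantum}

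In this section we define $G_n$ and prove the first two parts of
Theorem~\ref{thm:main}. Sums of bits and of bit strings are taken modulo~$2$.

Let $N=2^{n-1}$, which is a multiple of $4$, and let $\A$ be the set of strings of
even weight in $\{0,1\}^N$. The indices of $G_n$ are the pairs $(a,M)$, where
$a\in\A$ and $M$ is a perfect matching on the points $1,\dots,N$. The index
$(a',M')$ is hidden from $(a,M)$ if and only if
\begin{equation}\label{eq:hidden}
a'_u+a'_v\;=\;a_u+a_v+1\qquad\text{for every edge }\{u,v\}\in M .
\end{equation}
This condition does not involve $M'$, and it forces $a'\neq a$. The decoder of
$(a,M)$ knows every other bit that is not hidden from it. The number of indices is
at most $2^NN^{N/2}\le2^{n2^n}$.

\begin{lemma}
$G_n$ has an $n$-qubit encoding with success probability $1$, whose decoding
measurements leave the encoded state unchanged.
\end{lemma}

\begin{proof}
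Given $x$, compute the string and the bit
\[
y=\sum_{(a',M')}x_{(a',M')}\,a'\;\in\{0,1\}^N,\qquad
\sigma=\sum_{(a',M')}x_{(a',M')}\;\in\{0,1\},
\]
and encode $x$ by
$\ket{\sigma}\otimes N^{-1/2}\sum_{u}(-1)^{y_u}\ket{u}$.

The decoder of $i=(a,M)$ uses the orthonormal basis
\[
\ket{s}\otimes\tfrac{1}{\sqrt2}\bigl(\ket{u}+(-1)^t\ket{v}\bigr),
\qquad s,t\in\{0,1\},\quad\{u,v\}\in M,\quad u<v .
\]
The encoded state has nonzero amplitude only on the basis vectors with $s=\sigma$
and $t=y_u+y_v$. For any such vector,
\[
t+(a_u+a_v+1)s\;=\;\sum_{(a',M')}x_{(a',M')}\,(a'_u+a'_v+a_u+a_v+1).
\]
On the right, $x_i$ has coefficient $1$, and by~\eqref{eq:hidden} every bit hidden
from $i$ has coefficient~$0$. The decoder knows the remaining terms.

Label each basis vector with the bit obtained by subtracting these known terms from
$t+(a_u+a_v+1)s$. The encoded state lies in the span of the vectors
labelled~$x_i$. Hence the projective measurement of the label returns $x_i$ with
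certainty and does not alter the state.
\end{proof}

\begin{lemma}
Every quantum encoding for $G_n$ with success probability $p>1/2$ has at least
$(1-H(p))n$ qubits.
\end{lemma}

\begin{proof}
Identify the $N$ points with $\{0,1\}^{n-1}$. For $1\le k\le n-1$, let
$a^k_u=u_k$, and let $M^k$ match the points that differ only in coordinate~$k$.
Let $a^0=0$, and let $M^0$ match each point with its complement. The strings $a^k$
have weight $0$ or $N/2$, so they belong to~$\A$. For $j\ne k$, the string
$a^j+a^k$ takes different values at the two ends of every edge of $M^k$. Thus the
$n$ indices $(a^k,M^k)$ are all hidden from one another. Setting the other bits to
$0$ leaves a random access encoding of $n$ bits, to which Nayak's
bound~\cite{nayak} applies.
\end{proof}

\section{The classical lower bound}

We turn to the third part of Theorem~\ref{thm:main}. Call the set of indices with a
given first component $a$ a \emph{block}. The bits hidden from a decoder form a
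union of blocks. Suppose that, before encoding $x$, we repeatedly pick a random
block and replace its contents by fresh random bits. We compare two ways of
picking the blocks.
\begin{itemize}
\item If they are picked among the blocks hidden from $i$, the decoder of $i$
succeeds exactly as often as before.
\item If they are picked among all blocks, the entropy of the encoding given $x$
grows from step to step. For an $\ell$-bit encoding it cannot exceed $\ell$, so
within $O(\ell)$ steps there is one at which it barely grows. At that point a
typical bit of $x$ has almost no effect on the encoding.
\end{itemize}
A hybrid argument passes from one experiment to the other. We charge the error at
each step to the entropy gained in that step, plus a constant. The total error is
then $O(\ell/\sqrt N)$, and this is what makes the final bound tight. The use of
entropy increments to control variation distance is familiar from the theory of
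random walks on groups~\cite{kv}.

Section~\ref{sec:sampling} carries out this argument for any pattern with a certain
sampling property, and Section~\ref{sec:matchings} verifies the property for~$G_n$.

\subsection{Technical preliminaries}

Logarithms are to the base $2$, and averages over finite sets are uniform. For
distributions $P,Q$ on a finite set, $S(P)$ is the Shannon entropy, $D(P\|Q)$ is the
relative entropy, and $d(P,Q)=\frac12\sum_c|P(c)-Q(c)|$ is the variation distance.
We use the concavity of $S$, and Pinsker's inequality in the form
$d(P,Q)^2\le D(P\|Q)/2$. If $\bar P$ is the average of distributions $P_a$, then
\begin{equation}\label{eq:info}
\E_a D(P_a\|\bar P)\;=\;S(\bar P)-\E_a S(P_a),
\end{equation}
and this quantity is the mutual information between $a$ and a sample from $P_a$.
See~\cite{ct} for these facts.

We also need Parseval's identity and a consequence of hypercontractivity due to
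Kahn, Kalai and Linial~\cite{kkl}, which is also the main tool of~\cite{gkkrw}.

\begin{fact}\label{fact:kkl}
Let $A\subseteq\{0,1\}^N$ have $2^{N-L}$ elements. For
$V\subseteq\{1,\dots,N\}$, put
$\widehat A(V)=\E_{a\in A}(-1)^{\sum_{u\in V}a_u}$. Then
$\sum_V\widehat A(V)^2=2^L$, and for $0<\rho\le1$,
\[
\sum_V\rho^{|V|}\,\widehat A(V)^2\;\le\;2^{2\rho L/(1+\rho)}\;\le\;2^{2\rho L}.
\]
\end{fact}

\subsection{The lower bound for sampling patterns}\label{sec:sampling}

In this section $\A$ may be any finite set. For a family $(P_a)_{a\in\A}$ of
distributions and a nonempty set $B\subseteq\A$, write $P_B=\E_{a\in B}P_a$.

\begin{definition}
A pattern on $J$ is \emph{$\epsilon$-sampling} if $J$ is partitioned into blocks of
equal size, labelled by a set $\A$, and there are nonempty sets
$B_i\subseteq\A$, for $i\in J$, such that:
\begin{enumerate}
\item every index in a block of $B_i$ is hidden from $i$, and
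\item every family $(P_a)_{a\in\A}$ of distributions on a finite set satisfies
\begin{equation}\label{eq:sampling}
\E_i\,d(P_{B_i},P_\A)\;\le\;\epsilon\,\bigl(2+S(P_\A)-\E_aS(P_a)\bigr).
\end{equation}
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:sampling}
Suppose that an $\epsilon$-sampling pattern has a classical encoding with $\ell$
bits, possibly using shared randomness, whose success probability averaged over $x$
and $i$ is at least $p>1/2$. Then $\ell\ge(2p-1)^3/(68\epsilon)$.
\end{theorem}

\begin{proof}
Put $\beta=2p-1$. Since $x_i$ is independent of $x_{K_i}$, we have $\ell\ge1$. By
averaging, we can fix all the randomness and keep the average success probability
at least~$p$. Let $C:\{0,1\}^J\to\{0,1\}^\ell$ be the resulting encoding function.

By a \emph{noisy code} we mean a map $F$ that assigns to each $x\in\{0,1\}^J$ a
distribution $F(x)$ on $\{0,1\}^\ell$. Writing $x+e_i$ for $x$ with bit $i$
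flipped, define
\begin{gather*}
S(F)=\E_xS(F(x)),\qquad\dist(F,F')=\E_x\,d(F(x),F'(x)),\\
\Inf_i(F)=\E_x\,d(F(x),F(x+e_i)).
\end{gather*}
The triangle inequality gives
\begin{equation}\label{eq:lip}
\Inf_i(F)\;\le\;\Inf_i(F')+2\,\dist(F,F').
\end{equation}
Let $(R_aF)(x)$ be the average of $F(x')$ over all $x'$ that agree with $x$ outside
block~$a$, and put
\[
T=\E_{a\in\A}R_a,\qquad T_i=\E_{a\in B_i}R_a .
\]
These operators do not increase $\dist$, because $d$ is convex and resampling a
block preserves the uniform distribution of~$x$.

Let $F_0(x)$ be the point mass at $C(x)$, let $F_k=T^kF_0$, and let
$\Delta_k=S(F_{k+1})-S(F_k)$. Two applications of concavity give
\begin{equation}\label{eq:sandwich}
S(F_k)\;\le\;\E_aS(R_aF_k)\;\le\;S(F_{k+1}).
\end{equation}
In particular $\Delta_k\ge0$. Also $\sum_k\Delta_k\le\ell$, since
$0\le S(F_k)\le\ell$ for all~$k$.

We first check that noise in the hidden blocks does no harm.

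\begin{claim}\label{cl:hidden}
For every $k\ge0$, $\;\E_i\,\Inf_i(T_i^kF_0)\ge\beta$.
\end{claim}

\begin{proof}
Let $p_i$ be the success probability of the decoder of $i$ on a uniform input, and
let $F=T_i^kF_0$. Then $F(x)$ is the distribution of $C(x')$, where $x'$ arises
from $x$ by resampling $k$ random blocks of $B_i$. If $x$ is uniform then so is
$x'$, and the two strings agree on $K_i\cup\{i\}$. So, given $x_{K_i}$ and a sample
from $F(x)$, the decoder still returns $x_i$ with probability~$p_i$.

The inputs $x$ and $x+e_i$ give the decoder the same side information and call for
opposite answers. Its success probabilities on these two inputs therefore add up
to at most $1+d(F(x),F(x+e_i))$. Averaging over $x$ gives $2p_i\le1+\Inf_i(F)$, and
averaging over $i$ gives the claim.
\end{proof}

The next two claims use the two halves of~\eqref{eq:sandwich}.

\begin{claim}\label{cl:uniform}
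For every $k\ge0$, $\;\E_i\,\Inf_i(F_k)\le\sqrt{2\Delta_k}$.
\end{claim}

\begin{proof}
If $i$ lies in block $a$, then $\Inf_i(R_aF_k)=0$. The blocks have equal size,
so~\eqref{eq:lip} gives $\E_i\Inf_i(F_k)\le2\,\E_a\dist(F_k,R_aF_k)$. Applying
\eqref{eq:info} for each fixed value of $x$ outside block $a$, we get
\[
\E_x\,D\bigl(F_k(x)\,\|\,(R_aF_k)(x)\bigr)\;=\;S(R_aF_k)-S(F_k).
\]
By~\eqref{eq:sandwich}, the average of this over $a$ is at most $\Delta_k$. The
inequalities of Pinsker and Jensen now give
$\E_a\dist(F_k,R_aF_k)\le\sqrt{\Delta_k/2}$.
\end{proof}

\begin{claim}\label{cl:hybrid}
For every $k\ge0$, $\;\E_i\,\dist(T_i^kF_0,F_k)\le\epsilon(\ell+2k)$.
\end{claim}

\begin{proof}
The hybrids $T_i^{k-j}F_j$, for $j=0,\dots,k$, lead from $T_i^kF_0$ to $F_k$. Since
$T_i$ does not increase distances,
\[
\dist(T_i^kF_0,F_k)
\;\le\;\sum_{j=0}^{k-1}\dist\bigl(T_i^{k-j}F_j,\;T_i^{k-j-1}F_{j+1}\bigr)
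\;\le\;\sum_{j=0}^{k-1}\dist(T_iF_j,F_{j+1}).
\]
Fix $j$ and $x$, and let $P_a=(R_aF_j)(x)$. This family does not depend on $i$, and
it has $P_{B_i}=(T_iF_j)(x)$ and $P_\A=F_{j+1}(x)$. Apply~\eqref{eq:sampling} to it
and average over~$x$. By~\eqref{eq:sandwich},
\[
\E_i\,\dist(T_iF_j,F_{j+1})
\;\le\;\epsilon\bigl(2+S(F_{j+1})-\E_aS(R_aF_j)\bigr)
\;\le\;\epsilon(2+\Delta_j).
\]
Summing over $j$ proves the claim.
\end{proof}

Among the first $\lceil8\ell/\beta^2\rceil$ increments there is one with
$\Delta_k\le\beta^2/8$, and its index satisfies $k\le8\ell/\beta^2$. For this $k$,
the three claims and~\eqref{eq:lip} give
\[
\beta\;\le\;\E_i\Inf_i(T_i^kF_0)\;\le\;\sqrt{2\Delta_k}+2\epsilon(\ell+2k)
\;\le\;\frac\beta2+\frac{34\,\epsilon\ell}{\beta^2}.
\]
Hence $\ell\ge\beta^3/(68\epsilon)$.
\end{proof}

\subsection{The sampling property of matchings}\label{sec:matchings}

It remains to show that $G_n$ is $O(1/\sqrt N)$-sampling. Again $\A$ is the set of
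even-weight strings in $\{0,1\}^N$. For a perfect matching $M$, with its edges in
a fixed order, let $Ma\in\{0,1\}^{N/2}$ list the parities $a_u+a_v$ over the edges.
The map $a\mapsto Ma$ is a homomorphism from $\A$ onto the group $W$ of even-weight
strings in $\{0,1\}^{N/2}$. For a distribution $\mu$ on $\A$, let $M\mu$ be its
image under this map, and put
\[
\delta(\mu)=\E_M\,d(M\mu,\mathcal{U}_W).
\]
Here and below, $\mathcal{U}_X$ is the uniform distribution on a set~$X$.

The first lemma is the estimate of~\cite{gkkrw}. It is stated there for partial
matchings, so we repeat the calculation in our setting.

\begin{lemma}\label{lem:flat}
If $A\subseteq\A$ has $2^{N-L}$ elements, then
$\delta(\mathcal{U}_A)\le10L/\sqrt N$.
\end{lemma}

\begin{proof}
Note that $L\ge1$. We may assume $L^2\le N/92$, since otherwise the bound
exceeds~$1$. A character of $W$ is given by a set of edges, with complementary sets
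giving the same character. So each nontrivial character comes from a nonempty set
of at most $N/4$ edges. By Cauchy--Schwarz and Parseval on $W$,
\[
4\,d(M\mathcal{U}_A,\mathcal{U}_W)^2\;\le\;\sum_V\widehat A(V)^2,
\]
where $V$ ranges over the unions of between $1$ and $N/4$ edges of~$M$. A fixed set
of $2k$ points is a union of edges of a random $M$ with probability
\[
\nu_k=\binom{N/2}{k}\Big/\binom{N}{2k}\;\le\;1\Big/\binom{N/2}{k}.
\]
Writing $w_k=\sum_{|V|=2k}\widehat A(V)^2$, we obtain
$4\,\delta(\mathcal{U}_A)^2\le\sum_{k=1}^{N/4}\nu_kw_k$.

For $k\le4L$, Fact~\ref{fact:kkl} with $\rho=k/(4L)$ gives
$w_k\le(4L/k)^{2k}2^{k/2}$. Since $\nu_k\le(2k/N)^k$, we get
$\nu_kw_k\le(46L^2/N)^k$. These terms add up to at most $92L^2/N$.

For $4L<k\le N/4$, we have
$\binom{N/2}{k}=\frac{N}{2k}\binom{N/2-1}{k-1}\ge\frac{N}{2k}2^{k-1}$. Hence
\[
\nu_k\;\le\;\frac4N\,k2^{-k}\;\le\;\frac4N\,2^{-k/4}\;\le\;\frac4N\,2^{-L}.
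\]
As $\sum_kw_k\le2^L$, these terms add up to at most $4/N$. Altogether
$4\,\delta(\mathcal{U}_A)^2\le96L^2/N$.
\end{proof}

The hybrid argument needs a bound in terms of relative entropy. We obtain one by
decomposing a distribution into level sets.

\begin{lemma}\label{lem:entropy}
Every distribution $\mu$ on $\A$ satisfies
$\delta(\mu)\le20\bigl(2+D(\mu\|\mathcal{U}_\A)\bigr)/\sqrt N$.
\end{lemma}

\begin{proof}
Let $\phi(a)=|\A|\,\mu(a)$. For $t>0$, let $A_t=\{a:\phi(a)>t\}$ and
$\alpha_t=|A_t|/|\A|$. Then $\alpha_t$ is a probability density on $(0,\infty)$,
and $\mu=\int\alpha_t\,\mathcal{U}_{A_t}\,dt$, where we integrate over those $t$
with $\alpha_t>0$. By the convexity of $\delta$ and Lemma~\ref{lem:flat},
\[
\delta(\mu)\;\le\;\frac{10}{\sqrt N}
\Bigl(1+\int\alpha_t\log\frac1{\alpha_t}\,dt\Bigr).
\]
The relative entropy of $\alpha_t$ with respect to the probability density
$(1+t)^{-2}$ is nonnegative. Therefore
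\begin{align*}
\int\alpha_t\log\frac1{\alpha_t}\,dt
&\;\le\;2\int\alpha_t\log(1+t)\,dt
\;=\;2\,\E_a\int_0^{\phi(a)}\log(1+t)\,dt\\
&\;\le\;2\,\E_a\,\phi(a)\log(1+\phi(a)).
\end{align*}
Finally, $\phi\log(1+\phi)\le\phi\log\phi+\log e$ and
$\E_a\phi(a)\log\phi(a)=D(\mu\|\mathcal{U}_\A)$. So the integral is at most
$2D(\mu\|\mathcal{U}_\A)+3$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:sampling}
$G_n$ is $(20/\sqrt N)$-sampling.
\end{lemma}

\begin{proof}
Each block has one index for each perfect matching, so the blocks have equal size.
For $w\in W$, let $B(M,w)=\{a'\in\A:Ma'=w\}$. For fixed $M$, these sets partition
$\A$ into equal parts. The all-ones string $\mathbf 1$ belongs to $W$, because
$N/2$ is even. By~\eqref{eq:hidden}, the blocks hidden from $i=(a,M)$ are those in
$B_i=B(M,Ma+\mathbf 1)$. When $i$ is uniform, $M$ and $w=Ma+\mathbf 1$ are
independent and uniform.

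Given a family $(P_a)$, choose $a$ uniformly and then choose $c$ according to
$P_a$. Let $\mu_c$ be the conditional distribution of $a$ given~$c$. Bayes' rule
gives $P_{B(M,w)}(c)=P_\A(c)\,|W|\,(M\mu_c)(w)$, and hence
\[
\E_i\,d(P_{B_i},P_\A)\;=\;\E_{M,w}\,d(P_{B(M,w)},P_\A)
\;=\;\sum_cP_\A(c)\,\delta(\mu_c).
\]
The sum $\sum_cP_\A(c)D(\mu_c\|\mathcal{U}_\A)$ is the mutual information between
$a$ and $c$, so it equals $S(P_\A)-\E_aS(P_a)$. Thus~\eqref{eq:sampling} follows
from Lemma~\ref{lem:entropy}.
\end{proof}

Theorem~\ref{thm:sampling} and Lemma~\ref{lem:sampling} give
$\ell\ge(2p-1)^3\sqrt N/1360$. Since $N=2^{n-1}$ and $1360\sqrt2<2000$, this proves
the third part of Theorem~\ref{thm:main}.

\section{The classical upper bound}

We now prove Theorem~\ref{thm:upper}. A two-outcome measurement on $\mathbb{C}^q$
is described by a Hermitian matrix $O$ of operator norm at most $1$: on a unit
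vector $\psi$ it returns $0$ with probability $(1+\theta)/2$, where
$\theta=\langle\psi|O|\psi\rangle$. The next lemma combines the idea of Raz's
protocol~\cite{raz} with Newman's method for removing shared
randomness~\cite{newman}.

\begin{lemma}\label{lem:simulate}
Fix $0<\eta<1$. A sender who knows $\psi$ can send $O(\sqrt q)$ bits to a receiver
who knows $O$, using no shared randomness, so that the receiver returns $0$ with
probability within $5\eta$ of $(1+\theta)/2$. The implied constant depends only
on~$\eta$.
\end{lemma}

\begin{proof}
First allow shared randomness. Let $\lambda=2\sqrt q/\eta^2$, and let the parties
share $\lceil e^\lambda/\eta\rceil$ independent standard complex Gaussian vectors
in $\mathbb{C}^q$. For each such vector $g$, the number
$|\langle\psi|g\rangle|^2$ is exponentially distributed with mean~$1$. The sender
names the first $g$ for which it is at least $\lambda$. This takes $O(\sqrt q)$
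bits. There is no such $g$ with probability at most $e^{-1/\eta}\le\eta$, and in
that case the receiver answers arbitrarily.

Otherwise, write $g=z\psi+h$ with $h$ orthogonal to $\psi$. Then $|z|^2-\lambda$ is
exponential with mean $1$, and $h$ is a standard Gaussian vector in $\psi^\perp$,
independent of~$z$. We have
\[
\langle g|O|g\rangle-\tr O\;=\;(|z|^2-1)\,\theta
\;+\;2\,\mathrm{Re}\bigl(\bar z\langle\psi|O|h\rangle\bigr)
\;+\;\bigl(\langle h|O|h\rangle-\tr O+\theta\bigr).
\]
Given $z$, the last two terms have mean zero, and they are respectively odd and
even in~$h$. So the three terms are uncorrelated. The first has mean
$\lambda\theta$, and their variances are at most $1$, $2(\lambda+1)$ and~$q$. Hence
$(\langle g|O|g\rangle-\tr O)/\lambda$ has mean $\theta$ and variance at most
$(q+3+2\lambda)/\lambda^2\le2\eta^2$. The receiver truncates this number to the
interval $[-1,1]$, obtaining $\hat\theta$, and returns $0$ with probability
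$(1+\hat\theta)/2$. Since $\E|\hat\theta-\theta|\le\sqrt2\,\eta$, the overall
probability of returning $0$ is within $2\eta$ of $(1+\theta)/2$.

To remove the shared randomness, round $\psi$ to an $\eta$-net of the unit sphere,
and $O$ to an $\eta$-net, in operator norm, of the Hermitian matrices of norm at
most~$1$. This changes $(1+\theta)/2$ by at most $3\eta/2$. The nets can be chosen
so that there are at most $(3/\eta)^{2q+q^2}$ rounded pairs. By Hoeffding's
inequality and the union bound, there is a list of $O(q^2)$ values of the shared
randomness such that, for every rounded pair, using a random member of the list
changes the probability of returning $0$ by at most~$\eta$. The sender picks the
member and appends its position, using $O(\log q)$ further bits.
\end{proof}

Given an $n$-qubit encoding $f$ with success probability $p$, apply the lemma with
$q=2^n$ and $\eta=(p-1/2)/10$ to the vector $f(x,r)$ and the measurement
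$\mathcal{O}_{i,\,x_{K_i}}$. The result is a classical encoding with $O(2^{n/2})$
bits and success probability at least $p-5\eta>1/2$. Taking the majority over a
constant number of independent copies raises this to $p'$, which proves
Theorem~\ref{thm:upper}.

\section{Some remarks}

Theorems~\ref{thm:main} and~\ref{thm:upper} determine the largest gap as a function
of the number of qubits, but not as a function of the number $m$ of encoded bits.
For $G_n$ the quantum length is $\Theta(\log\log m)$ and the classical length is
$(\log m)^{1/2-o(1)}$. We do not know whether some pattern has an encoding with
$O(\log m)$ qubits and needs $m^{\Omega(1)}$ classical bits.
Theorem~\ref{thm:sampling} cannot show this when each $B_i$ contains at most half
of the blocks: taking $P_a$ to be the point mass at $a$ in~\eqref{eq:sampling}
forces $\epsilon=\Omega(1/\log m)$.

For classical encodings that never err, we know only that the optimal length for
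$G_n$ lies between $\Omega(2^{n/2})$ and $2^{n-1}+1$. The upper bound comes from
storing $y$ and $\sigma$ of Section~\ref{sec:quantum} in full. All our bounds
concern strings of single bits, and we make no claim about the rate per bit when
each $x_i$ is a long message.

Finally, the relation of being hidden is not symmetric in $G_n$, and our proof uses
the fact that~\eqref{eq:hidden} does not involve~$M'$. It would be interesting to
know whether the same gap occurs for patterns given by undirected graphs.

\end{document}
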